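# A Constant-Ratio Algorithm for Active Model Selection with Identical Costs and Beta Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coins problem of Madani, Lizotte and Greiner, a learner spends $b$ flips on $n$ coins and then picks one. Its regret is the expected gap between the highest head probability and that of the chosen coin. Those authors sought an efficient algorithm whose regret is within a constant ratio of the optimum, and asked whether their Biased-Robin rule is one. We settle both questions for the case they studied experimentally: unit costs and a common prior Beta$(\alpha,\beta)$ with $\alpha,\beta\ge1$. We give a randomized algorithm that uses polynomially many real operations in $n$ and $b$, never exceeds the budget, and has regret at most a constant times the optimum. The constant is very large, but it does not depend on $n$, $b$, $\alpha$ or $\beta$. Biased-Robin has no such guarantee. Its worst ratio over budgets is $\Theta(\log n)$ for uniform priors, and $\Omega(n^{1-1/\beta})$ for Beta$(1,\beta)$ with fixed $\beta>1$.

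## 1 Introduction

Suppose a laboratory has $n$ candidate diagnostic tests, no initial reason to prefer any of them, and funds for $b$ evaluations. It can examine more candidates, give a second chance to those that started badly, or try to separate the current leaders. How should it divide its funds?

Madani, Lizotte and Greiner [MLG04] formalized this task as the *coins problem*. The optimal strategy is a decision tree that may be exponentially large, so they proposed looking for an efficient strategy whose regret is within a constant ratio of the optimum. They showed that several natural rules fail. With identical costs and Beta priors, their experiments favored *Biased-Robin*, which flips a coin until it shows tails and then moves cyclically to the next. They left its guarantee open.

Later work gave constant-factor approximations to the expected *reward* of the chosen coin [GM07, GKN09], and optimal regret asymptotics when $b\to\infty$ with the coins fixed [KAKQ21]. Neither gives a constant ratio for regret across instances. With uniform priors, for example, an arbitrary pick already earns half of the optimal reward.

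The main obstacle is that regret can be very sensitive to the budget. For Beta$(1,10)$, one of the priors tested in [MLG04], we show that the optimal regret falls from $\Omega(n^{-1/10})$ to $O(1/n)$ while the budget grows by only a constant factor. Hence, for any fixed $\epsilon>0$, there are budgets at which wasting a fraction $\epsilon$ of the flips costs a power of $n$ in regret. An analysis that is tight only up to constant factors in the budget cannot answer the question.

We make the following contributions, all for unit costs.

**1.** A polynomial-time constant-ratio algorithm for every common Beta prior with $\alpha,\beta\ge1$, every number of coins and every budget. It uses no extra flips.

**2.** A proof that Biased-Robin is not a constant-ratio algorithm, with matching $\Theta(\log n)$ bounds for uniform priors.

The algorithm screens the coins with an index rule, holds a playoff among those that survive, and then spends what is left on screening the rejected coins again. The analysis extracts two screening procedures from the optimal strategy. One is accurate and uses the whole budget. The other is less accurate, but saves the flips that the optimum needs when its two leaders are nearly tied. Convexity lets us interpolate between them.

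Section 2 states the results. Section 3 studies what any good strategy must do, and Section 4 builds the algorithm. Section 5 analyses Biased-Robin, and Section 6 discusses related work.

## 2 The Coins Problem

We are given:

• $n\ge2$ coins whose head probabilities $\Theta_1,\dots,\Theta_n$ are independent draws from Beta$(\alpha,\beta)$, with $\alpha,\beta\ge1$;

• a budget of $b\ge1$ flips.

### 2.1 Strategies and Approximability

A strategy chooses flips adaptively, never makes more than $b$ of them, and picks a coin. Its regret is $R=E(\Theta_{\max}-\Theta_{\rm pick})$. Let $R^*$ be the least regret of any strategy.

In running times, we count as one step each arithmetic operation, uniform random draw, and evaluation of an elementary function, a Beta distribution function or its inverse.

**Theorem 1** *There are an absolute constant $C$ and a randomized algorithm, running in time polynomial in $n$ and $b$, with the following property. For all $n\ge2$, $b\ge1$ and $\alpha,\beta\ge1$, it makes at most $b$ flips and has regret at most $CR^*$.*

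Let $R_{BR}$ be the regret of Biased-Robin when it picks the coin of highest posterior mean.

**Theorem 2** *Fix $\beta\ge1$ and let the prior be* Beta$(1,\beta)$. *Put $b_n=n\ln n$ if $\beta=1$, and $b_n=n$ if $\beta>1$. With constants depending only on $\beta$:*

**1.** *$R^*=\Omega(n^{-1/\beta})$ if $b+1\le n/2$, and $R^*=\Theta(1/b)$ if $b\ge C_\beta b_n$.*

**2.** *If $b\ge C_\beta b_n$, then $R_{BR}/R^*$ is $\Omega(\ln n)$ for $\beta=1$, and $\Omega(n^{1-1/\beta})$ for $\beta>1$.*

**3.** *For $\beta=1$ and every $b$, $R_{BR}/R^*=O(\ln n)$.*

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both directions hold. Until Section 5 all constants are absolute. Unnumbered constants $c,C$ may change from line to line.

### 2.2 Beta Densities

The *angle* of a head probability $\theta$ is $\phi=\arcsin\sqrt\theta$, and its *log-odds* is $z=\ln\frac{\theta}{1-\theta}$. Under the prior, these have densities proportional to $\sin^{2\alpha-1}\phi\,\cos^{2\beta-1}\phi$ and $e^{\alpha z}(1+e^z)^{-\alpha-\beta}$. Both are log-concave, as is the density of $\theta$. Their distribution and survival functions are therefore log-concave too [BB05].

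The *rank* of $\theta$ is $nP(\Theta>\theta)$. The ranks $k_1,\dots,k_n$ of the coins are independent and uniform on $(0,n)$, and smaller is better. Let $x(k)$, $a(k)$ and $z(k)$ be the head probability, angle and log-odds at rank $k$. Define
$$\sigma=-a'(1),\qquad s=-x'(1)=\sigma\sin 2a(1),\qquad \tau=\sigma^{-2}.$$
Informally, $s$ is the typical gap between the best coins, and $\tau$ is the number of flips needed to notice that gap. Also put
$$h(k)=1+\max(0,\ln(1/k))+n\ln\frac n{n-k}.$$

**Lemma 3**

**1.** *$|a'(k)|\ge\sigma/(2+2k)$ for all $k$. On $[1/2,1]$ we have $|a'(k)|\asymp\sigma$ and $\sin2a(k)\asymp s/\sigma\gtrsim\sigma$. In particular, $\tau\gtrsim1$.*

**2.** *$|x(k)-x(1)|\lesssim s\,h(k)^2$. If $d=|a(k)-a(k')|\le\sigma$, then $|x(k)-x(k')|\lesssim (s/\sigma)h(k)d$.*

**3.** *For fixed $p\ge1$, $\int_0^{\min(y,n)}h(k)^p\,dk\lesssim(1+y)^{p+1}$. Also $E(\Theta_{\max}-x(1))^2\lesssim s^2$.*

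**Proof.** Log-concavity of the survival and distribution functions says that $k|a'(k)|$ is nondecreasing and $(n-k)|a'(k)|$ is nonincreasing. Thus
$$\frac\sigma2\le|a'(k)|\le\frac\sigma k\quad(k\le1),\qquad \frac\sigma k\le|a'(k)|\le\frac{\sigma n}{n-k}\quad(k\ge1).\tag{1}$$
For $k\in[1/2,1]$, it follows that $a(k)$ is within $\sigma$ of $a(1)$, and at distance $\gtrsim\sigma$ from both $0$ and $\pi/2$. Since $\sin2\phi$ is comparable to the distance from $\phi$ to $\{0,\pi/2\}$, part 1 follows.

Integrating (1) gives $|a(k)-a(1)|\le\sigma h(k)$. Part 2 now follows from $|\sin^2\phi-\sin^2\phi'|\le d(\sin2\phi+d)$, where $d=|\phi-\phi'|$.

For the integral, use $n\ln\frac n{n-k}\le2k$ when $k\le n/2$, and $\int_0^nh^p\lesssim n^{p+1}$. The last claim follows because the least rank has density $(1-k/n)^{n-1}\le e^{-k/2}$. ∎

The *score* of $t$ flips is the angle of their empirical head frequency. The Bernoulli divergence satisfies $\mathrm{kl}(\theta,\theta')\ge-2\ln\cos(\phi-\phi')\ge(\phi-\phi')^2$. So the Chernoff bound gives
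$$P(\text{score}\ge\phi+u)\le e^{-tu^2},\qquad P(\text{score}\le\phi-u)\le e^{-tu^2}.\tag{2}$$

## 3 Problem Structure

We now ask what it takes to achieve regret $\eta s$ for $\eta\le\eta_0$. Here $\eta_0$ is a small absolute constant, chosen after the other constants. Put
$$L=\ln(1/\eta),\qquad K=\tfrac12\eta^{-1/100}.$$
Call the instance *crowded* if $n>K^2$. Only crowded instances need screening, and Sections 3.1 and 3.2 concern only them.

### 3.1 How Deep to Screen

Let $\Delta=a(1/2)-a(K)$ and $T=\lceil40L/\Delta^2\rceil$. A coin *passes* if the score of its first $T$ flips is at least $a(1/2)-\Delta/2$.

A *failure event* for a coin is an event determined by its first $T$ flips and independent randomness, which persists when a head is changed to a tail. Its probability is nondecreasing in the coin's rank. Not passing is a failure event, and by (2) it has probability at most $\eta$ at rank $1/2$.

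**Lemma 4**

**1.** *$T\lesssim\tau$.*

**2.** *Let $y\ge\eta$. A failure event with probability at most $y$ at rank $1/2$ has probability at most $y(1+2k)^C$ at every rank $k\le K$.*

**3.** *A coin of rank $k\ge K$ passes with probability at most $(2k)^{-1000}$.*

**Proof.** By (1), $\Delta\ge\sigma\ln K$, which gives part 1.

Both $a$ and $z$ are concave functions of $\ln k$. Write $z_0=z(1/2)$ and $\omega(k)=(z_0-z(k))/(z_0-z(K))$. Concavity gives
$$\omega(k)\le\frac{100\ln 2k}{L}\quad(\tfrac12\le k\le K),\qquad \omega(k)\ge\frac{100\ln2k}{L}\quad(k\ge K).\tag{3}$$
As $a(n)=0$, it also gives $a(K)\ge a(1/2)\ln(n/K)/\ln(2n)\ge a(1/2)/3$. So $\theta_0=x(1/2)$ and $\theta_1=x(K)$ satisfy $\theta_0\le9\theta_1$. Since $\theta_0-\theta_1\le2\Delta\sqrt{\theta_0(1-\theta_1)}$,
$$\mathrm{kl}(\theta_0,\theta_1)\le\frac{(\theta_0-\theta_1)^2}{\theta_1(1-\theta_1)}\le36\Delta^2,\qquad\text{so}\qquad T\,\mathrm{kl}(\theta_0,\theta_1)\lesssim L.$$

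Part 2 is immediate for $k\le1/2$. Otherwise let $\omega=\omega(k)$. A sequence of $T$ flips with $m$ heads has probability $\exp(zm-T\psi(z))$, where $\psi(z)=\ln(1+e^z)$. Bounding $\psi$ below by its tangent at $z_0$ gives
$$(1-\omega)\psi(z_0)+\omega\psi(z(K))-\psi(z(k))\le\omega\,\mathrm{kl}(\theta_0,\theta_1).$$
By Hölder's inequality, the event has probability at most $y^{1-\omega}e^{\omega T\mathrm{kl}(\theta_0,\theta_1)}\le ye^{C\omega L}$ at rank $k$. Now apply (3).

For part 3, let $\xi\in(\theta_1,\theta_0)$ be the head frequency needed to pass. The function $\mathrm{kl}(\xi,\cdot)$ is convex in the log-odds and vanishes at $\xi$. Hence, for $k\ge K$,
$$\mathrm{kl}(\xi,x(k))\ge\omega(k)\,\mathrm{kl}(\xi,\theta_1)\ge\omega(k)\Delta^2/4.$$
The Chernoff bound and (3) finish the proof. ∎

### 3.2 A Screening Game

A *null* coin is drawn from the prior conditioned on rank above $1$. A *planted* coin is drawn from the prior conditioned on rank below $1/2$. A strategy *finishes* a coin by flipping it at least $T$ times.

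The *loss* of a strategy is the probability that it does not finish a planted coin placed at random among $n-1$ null coins. Its *cost* is its expected number of flips when all $n$ coins are null. Let $\mu(B)$ be the least loss at cost at most $B$.

We analyse this game by Weber's prevailing-charge method [Web92]. Let all coins be null. On a coin's $T$-th flip, pay as a reward the likelihood ratio of its $T$ flips, planted against null. By change of measure,
$$n\cdot\text{loss}=n-E(\text{total reward}).$$

A coin with $t<T$ flips and $m$ heads has *index* $g(t,m)$. This is the largest ratio of expected reward to expected further flips, over rules that flip this coin at least once more. The *charge* $\gamma_t$ of its $t$-th flip is the least index of the states it visited before that flip. Flips after the $T$-th have charge zero. A *block* is a maximal run of a coin's flips with equal charge.

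Give each coin an independent uniform label. The *priority order* lists the first $T$ flips of all coins by decreasing charge, breaking ties by decreasing label and keeping each block in its natural order. This order can be followed online, since charges never increase along a coin.

A *cutoff rule* makes exactly those flips whose pair (charge, label) lexicographically exceeds a fixed pair. It treats the coins independently. Finally, let $Z_\lambda$ be the number of flips of charge above $\lambda$ among $n$ null coins, and define
$$\ell(B)=\frac1n\int_0^\infty E(Z_\lambda-B)_+\,d\lambda .$$
This function is convex and nonincreasing.

**Lemma 5** *Let $B\ge0$.*

**1.** *A strategy that never makes more than $B$ flips has loss at least $\ell(B)$.*

**2.** *Place coin $i$ among $n-1$ null coins. Let $U_i$ count their flips that precede its $T$-th flip in priority order. Then $\{U_i\ge B\}$ is a failure event for coin $i$, with probability at most $\ell(B)$ at rank $1/2$.*

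**3.** *Some cutoff rule has cost at most $B$ and loss $\mu(B)$. Being left unfinished by it is a failure event, with probability at most $\mu(B)$ at rank $1/2$.*

**Proof.** Let $V_\lambda\ge0$ be the optimal future profit from one coin when each flip costs $\lambda$. Flipping is optimal where $g\ge\lambda$, and $V_\lambda=0$ where $g\le\lambda$ or $t=T$. Consequently
$$\text{reward so far}-(\gamma_1+\dots+\gamma_t)+V_{\gamma_t}(\text{state after $t$ flips})$$
is a martingale starting at $0$. Indeed, when the charge drops, the last term is zero for both the old and the new charge.

The sum over coins remains a martingale under any strategy. So the expected reward is at most the expected charge paid, with equality if no block is left incomplete. Finishing every coin earns $n$ in expectation. Therefore
$$n\cdot\text{loss}\ \ge\ E(\text{total charge of the flips not made}),\tag{4}$$
with the same condition for equality. A strategy with at most $B$ flips omits at least $(Z_\lambda-B)_+$ flips of charge above $\lambda$. This proves part 1.

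The reward increases with the number of heads, because planted coins lie above null coins. Flipping at $(t,m)$ averages the values at $(t+1,m)$ and $(t+1,m+1)$. By backward induction, the value of flipping is nondecreasing in $m$, and hence so is $g(t,m)$. Thus the events in parts 2 and 3 are failure events, and it suffices to bound their probabilities for a planted coin.

For part 2, follow the priority order, and start a new block only while fewer than $B$ flips have been made. By equality in (4), this strategy has loss at most $\ell(B)$. It leaves coin $i$ unfinished whenever $U_i\ge B$.

For part 3, we may assume $B\le nT$. The labels allow a cutoff rule of cost exactly $B$; let $\lambda$ be its cutoff charge. On every outcome this rule maximizes the sum of $\gamma-\lambda$ over the flips made. So no strategy of cost at most $B$ pays a greater expected charge, and (4) shows that the rule is optimal. ∎

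### 3.3 What a Good Strategy Must Pay For

Let $A$ be a large constant. Let $Q$ be the prior conditioned on the following *near tie*: exactly two coins have rank at most $1$, both ranks lie in $[3/4,1]$, and the two angles differ by between $A\sqrt\eta\,\sigma$ and $2A\sqrt\eta\,\sigma$. By Lemma 3.1, this event has probability $\gtrsim A\sqrt\eta$, with a constant independent of $A$.

**Lemma 6** *There is $c_0>0$ with the following property, whether or not the instance is crowded. Under $Q$, any strategy with regret at most $\eta s$ flips the nearly tied pair at least $4c_0\tau/\eta$ times in expectation.*

**Proof.** Under $Q$, failing to pick the best coin loses $\gtrsim A\sqrt\eta\,s$. So this failure has probability $O(A^{-2})$. Fix $A$ to make it at most $1/4$.

Generate $Q$ by choosing a random ordered pair of positions and putting the better coin in the first. The strategy picks the first position with probability at least $3/4$. If we swap the two head probabilities, it does so with probability at most $1/4$. So the divergence between the two experiments, with positions and values recorded, is at least $\mathrm{kl}(3/4,1/4)$.

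By the chain rule, only flips of the pair contribute to this divergence. By Lemma 3.1 and $\mathrm{kl}(\theta,\theta')\le(\theta-\theta')^2/(\theta'(1-\theta'))$, each contributes $O(\eta\sigma^2)$. ∎

Put
$$D=c_0\tau/\eta+\sqrt\eta\,b .$$
For a constant $C_0\ge2$, call $\eta\le\eta_0$ *certified* if $D\le b$ and, when the instance is crowded,
$$\ell(b+T)\le C_0\eta\qquad\text{and}\qquad\mu(b-D)\le C_0\sqrt\eta .$$

**Proposition 7** *For a suitable $C_0$, every $\eta\le\eta_0$ with $R^*\le\eta s$ is certified.*

**Proof.** Lemma 6 gives $c_0\tau/\eta\le b/4$, so $D\le b$. Suppose the instance is crowded.

Play the game by running an optimal strategy and then finishing its pick. This takes at most $b+T$ flips. Under the prior, with probability at least $1/(2e)$, one coin has rank below $1/2$ and all others have rank above $1$. Missing that coin loses $\gtrsim s$. So the loss is $O(\eta)$, and Lemma 5.1 gives the first condition.

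For the second condition, choose two positions at random and finish those two coins. Then run the optimal strategy with a *simulated* nearly tied pair in those positions, and finish its pick. When the game's coins are null, the optimal strategy faces $Q$. Simulated flips are free, so by Lemmas 6 and 4.1 the cost is at most
$$b-4c_0\tau/\eta+3T\le b-2c_0\tau/\eta .$$
A planted coin is left unfinished only if it lies outside the two positions and is not picked. Under the prior, the configuration with a nearly tied pair, one planted coin and $n-3$ null coins has probability $\gtrsim\sqrt\eta$. Missing the planted coin then loses at least $x(1/2)-x(3/4)\gtrsim s$. So the loss is $O(\sqrt\eta)$.

Finally, run this procedure with probability $1-\sqrt\eta$, and otherwise do nothing. The cost falls to at most $b-D$, and the loss grows by at most $\sqrt\eta$. ∎

The next bounds convert an expected cost into a hard budget. Suppose the instance is crowded and $D\le b$. Let $X$ be the number of flips made by the cutoff rule for $B=b-D$. Whether the coins are null or drawn from the prior, $X$ is a sum of independent variables in $[0,T]$, with mean at most $b-D+T\le b-7D/8$. Take $u=\sqrt\eta/16$. Markov's inequality applied to $e^{uX/T}$ gives
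$$P(X>b-3D/4)\le e^{(u^2b-uD/8)/T}\le e^{-uD/(16T)}\le e^{-c/\sqrt\eta}.\tag{5}$$
Now halt this rule after $\lfloor b-D/2\rfloor$ flips. A planted coin needs at most $T\le D/4-1$ of them, so Lemma 5.1 gives
$$\ell(b-D/2)\le\mu(b-D)+e^{-c/\sqrt\eta}.\tag{6}$$
If $\eta$ is certified, convexity of $\ell$ between $b-D/2$ and $b+T$ yields
$$\ell(b-w)\lesssim\eta+\sqrt\eta\,w/D\qquad(0\le w\le D/2).\tag{7}$$
This bound is linear in $w$. We may therefore occasionally take a constant fraction of $D$ flips away from screening, provided that we take only $O(\sqrt\eta D)$ on average.

## 4 Algorithm Design

### 4.1 The Coarse Algorithm

Our first algorithm suffices when $R^*\gtrsim s$. It also supplies a reserve coin for the main algorithm.

**Proposition 8** *For $0<\delta\le1$ there is a polynomial-time strategy, Coarse$(\delta)$, that makes at most $\delta b$ flips and satisfies*
$$E(\Theta_{\rm pick}-x(1))^2\lesssim\delta^{-6}(s+R^*)^2 .$$

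**Proof.** For a width $w\ge s$, let $J=[x(1)-w,x(1)+w]$. Call a coin *$\kappa$-good* if its posterior probability of lying in $J$ is at least $1/\kappa$.

A log-concave density with standard deviation $v$ is bounded by $1/v$ [LV07]. So the posterior of a $\kappa$-good coin has $v\le2\kappa w$. By Chebyshev's inequality, its mean is within $v\sqrt\kappa$ of $J$. Its second moment about $x(1)$ is therefore $O(\kappa^3w^2)$.

Consider rules that flip one fresh coin at most $b$ times, and that stop and succeed as soon as it is $\kappa$-good. The *price* of a trial is its number of flips plus $b/n$. Let $\Psi(\kappa)$ be the least ratio of expected price to success probability. Put $\kappa_j=(6\cdot4^j/\delta)^2$ for $j\ge1$. Call $w$ *admissible* if $\Psi(\kappa_j)\le6b/\sqrt{\kappa_j}$ whenever a fresh coin is not already $\kappa_j$-good.

We claim that every $w\ge C(s+R^*)$ is admissible. For such $w$, Lemma 3.3 and Markov's inequality show that the optimal pick lies in $J$ with probability at least $3/4$. Put our coin in a random position, simulate the other coins from the prior, and run the optimal strategy. The expected price is at most $2b/n$. With $\kappa=\kappa_j$,
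$$P(\text{success and }\Theta\in J)\ge(3/4-1/\kappa)/n\ge1/(2n).$$

Every posterior satisfies $E\Theta^2\le2(E\Theta)^2$, and likewise for $1-\Theta$. By Cauchy–Schwarz, one flip therefore raises the posterior probability of $J$ from $p$ to at most $\sqrt{2p}$. At the moment of success this probability is at most $\sqrt{2/\kappa}$. So success has probability at least $\sqrt{\kappa/2}/(2n)$, which proves the claim.

The strategy uses the least admissible $w$ among $s,2s,4s,\dots$. At level $j=1,2,\dots$, it applies the best rule for $\kappa_j$ to fresh coins, and picks the first coin that succeeds. It abandons the level before the price spent there exceeds $\delta b2^{-j}$. If it reaches a level at which fresh coins are already $\kappa_j$-good, it picks one. Such a coin remains, since the total price spent is less than $b$.

The expected price of a success at level $j$ is at most $\delta b4^{-j}$. So that level fails with probability at most $2^{-j}$, and
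$$E(\Theta_{\rm pick}-x(1))^2\lesssim\sum_{j\ge1}2^{-j(j-1)/2}\kappa_j^3w^2\lesssim\delta^{-6}w^2 .$$

By Lemma 3, $R^*\lesssim n^2s$, and $J$ has prior probability $\gtrsim1/n$. So there are $O(\log n)$ widths and levels to examine. Each $\Psi$ is a single-coin index computation on $O(b^2)$ states, which takes polynomial time [VWB85]. ∎

### 4.2 The Two-Pass Algorithm

Let $t_0=\lceil\tau\eta^{-1/4}\rceil$. For $N$ of the form $2^mt_0$, the procedure *Playoff$(N)$* runs rounds $t=t_0,2t_0,\dots,N$, stopping as soon as one candidate remains. In round $t$, each remaining candidate is scored on $t$ fresh flips. It is dropped if its score is more than
$$u_t=\sqrt{8\ln(N/t)/t}$$
below the leading score. Note that $u_N=0$. Final ties are broken arbitrarily.

Let $N_1$ and $N_2$ be the largest numbers of this form that are at most $c_0\tau/(10^4\eta)$ and $\tau/\sqrt\eta$, respectively.

**Algorithm Two-Pass$(\eta)$**

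1. Run Coarse$(\eta)$ to obtain a reserve coin.
2. Run the cutoff rule for $B=b-D$. Let $S_1$ be the set of coins that finish and pass.
3. Run Playoff$(N_1)$ on $S_1$ to obtain a champion.
4. Resume screening in priority order, until every coin is finished or at most $\lceil500\tau/\sqrt\eta\rceil$ flips remain. Let $S_2$ be the set of newly finished coins that pass.
5. Run Playoff$(N_2)$ on the champion together with $S_2$, and pick the winner.

Screening uses only the flips made in steps 2 and 4. If $S_1$ is empty, or a step would exceed the budget, pick the reserve coin. If the instance is not crowded, skip steps 2 and 4. In that case every coin counts as passing, $S_1$ contains all coins, and $S_2$ is empty.

**Proposition 9** *If $\eta$ is certified, Two-Pass$(\eta)$ has regret $O(\eta(s+R^*))$.*

**Proof.** Draw in advance all flips that any step might use. Then $S_1$ and all scores are defined on every outcome, and membership in $S_1$ is independent across coins. Put $M=K$ if the instance is crowded, and $M=n$ otherwise. Thus $M\le\eta^{-1/50}$. A *top coin* is a coin of rank at most $M$.

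*Step 1: counting pairs.* By Lemmas 4.2 and 5.3, for a top coin $i$,
$$P(i\notin S_1\mid k_i)\lesssim\sqrt\eta\,(1+2k_i)^C.\tag{8}$$
For a set $I$ of at most three coins, let $Y_I$ be the least rank in $S_1\setminus I$, capped at $M$. (It equals $M$ if that set is empty.)

Every fixed moment of $Y_I$ is $O(1)$. In the crowded case, (8) gives $P(Y_I>y)\le e^{-y/4}$ for $y\le\eta^{-c}$, and $Y_I\le K$ always. In the other case, $P(Y_I>y)\lesssim e^{-y}$.

For $|I|\le1$, call a pair $(j,j')$ of distinct top coins outside $I$ *$I$-relevant* if both ranks are at most $Y_{I\cup\{j,j'\}}+1$. For fixed $p$ and any function $f\ge0$,
$$E\sum_{I\text{-relevant }(j,j')}(1+Y_{I\cup\{j,j'\}})^p\,h(k_j)\,f(|\phi_j-\phi_{j'}|)\ \lesssim\ \frac1\sigma\int_0^\infty f .\tag{9}$$
To see this, condition on $Y_{I\cup\{j,j'\}}=y$, which is independent of the two coins. By Lemma 3.1, the density of $\phi_{j'}$ on ranks up to $y+1$ is $O((1+y)/(n\sigma))$. By Lemma 3.3, integrating $h(k_j)$ over these ranks contributes $O((1+y)^2/n)$. Now sum over pairs and average over $y$.

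*Step 2: shadow coins.* In the crowded case we couple the coins with $n$ independent null *shadows*. Here a draw of a coin includes its flips and its label. For each position, first draw a coin conditioned on rank above $K$.

- The real coin is this draw, except that with probability $K/n$ it is replaced by an independent top coin.
- The shadow is the same draw, except that, independently with probability $(K-1)/(n-1)$, it is replaced by an independent coin of rank in $(1,K]$.

The shadows are then independent of the positions and data of the real top coins.

*Step 3: a good event.* Put $\varepsilon=\sigma\eta^{1/10}$. Let $G$ be the event that all of the following hold, omitting (a) and (e) if the instance is not crowded.

(a) The first pass needs at most $b-3D/4$ flips.

(b) $S_1$ is nonempty, only top coins pass, and there are at most $2M$ top coins.

(c) No interval of length $3\varepsilon$ contains the angles of more than 200 top coins.

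(d) Every playoff score of every top coin is within $\varepsilon$ of its angle.

(e) At most $4K$ coins differ from their shadows.

We have $P(G^c)\lesssim\eta^9$. For (a), use (5). For (b), use Step 1, Lemma 4.3 and a Chernoff bound. Condition (c) fails with probability at most $M(6(1+M)\eta^{1/10})^{200}$. For (d), use (2) with $t_0\varepsilon^2\ge\eta^{-1/20}$, noting that there are $O(L)$ rounds. Condition (e) follows from a Chernoff bound.

The pick is always the reserve coin or a coin that passes. Lemmas 3 and 4.3 give
$$E\sum_{i\text{ passes}}(\Theta_i-x(1))^2\lesssim M^5s^2.$$
With Proposition 8, this yields $E(\Theta_{\max}-\Theta_{\rm pick})^2\lesssim\eta^{-6}(s+R^*)^2$. By Cauchy–Schwarz, $G^c$ contributes $O(\eta^{3/2}(s+R^*))$ to the regret. It remains to bound the contribution of $G$.

*Step 4: the playoffs.* We have $u_t\le\varepsilon$. So on $G$, every candidate left after the first round of a playoff is within $3\varepsilon$, in angle, of the best entrant. Playoff$(N)$ therefore uses at most $2Mt_0+400N$ flips. The first playoff uses $W\le D/10$ flips, and the second uses at most $500\tau/\sqrt\eta$. By (a), the algorithm never runs out of budget.

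In either playoff, candidates left after the first round have angle at least $a(Y_\emptyset)-6\varepsilon$. By Lemma 3.1, their ranks are at most $Y_\emptyset+1$.

Suppose round $t$ removes the best remaining candidate $j$, and let $j'$ be a leader that stays. Then $(j,j')$ is $\emptyset$-relevant, and $d=\phi_j-\phi_{j'}\le3\varepsilon$. By Lemma 3.2, the best remaining head probability falls by $O((s/\sigma)h(k_j)d)$. Given the angles, (2) shows that $j'$ outscores $j$ by at least $u_t$ with probability at most
$$2e^{-t(u_t+d)^2/4}\le2(t/N)^2e^{-td^2/4}.$$
Apply (9) with $f(d)=de^{-td^2/4}$. On $G$, the expected gap between the best entrant and the winner is
$$\lesssim\frac s{\sigma^2}\sum_t\frac{(t/N)^2}{t}\lesssim\frac{s\tau}N .$$

For the first playoff this is $O(\eta s)$. In the second, every pair includes a coin outside $S_1$. Playoff scores are independent of screening given the ranks, so (8) supplies an extra factor $\sqrt\eta$, and (9) absorbs its polynomial weight. The second playoff therefore loses $O(\sqrt\eta\,s\tau/N_2)=O(\eta s)$.

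*Step 5: the cost of the first playoff.* For a coin $i$, define
$$W_i=\sum_{t<N_1}4t\cdot\#\{\{i\}\text{-relevant pairs whose round-$t$ scores differ by at most }u_t\},$$
using the scores and thresholds of the first playoff. This depends only on the top coins other than $i$.

If $m\ge2$ candidates remain after round $t$, then $m-1$ of them are within $u_t$ of the leader. The next round costs $2tm\le4t(m-1)$ flips. So on $G$, if $i\notin S_1$, then $W\le2Mt_0+W_i$.

By (2), a pair at distance $d$ has scores within $u_t$ of each other with probability at most $f(d)=2\exp(-t(d-u_t)_+^2/4)$. For $t<N_1$ we have $\int f\lesssim u_t$. Hence (9) gives, for fixed $p$,
$$E\big[(1+Y_{\{i\}})^pW_i\big]\lesssim\frac1\sigma\sum_{t<N_1}tu_t\lesssim\frac{\sqrt{N_1}}\sigma\lesssim\frac\tau{\sqrt\eta}.\tag{10}$$

*Step 6: missing the best coin.* The remaining part of the regret is the gap between the best coin $i$ and the best coin in $S_1\cup S_2$. It is nonzero only in the crowded case, when $i\notin S_1\cup S_2$. On $G$ we then have $k_i\le Y_{\{i\}}\le K$, and by Lemma 3.2 the gap is $O(s(h(k_i)+Y_{\{i\}})^2)$.

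Either $i$ does not pass, or it is unfinished. In the latter case, compute the quantity $U_i$ of Lemma 5.2 against the shadows. By (e), at most $U_i+(4K+1)T$ screening flips were made. By the stopping rule of the second pass, at least $b-\eta b-W-\lceil500\tau/\sqrt\eta\rceil$ were made. Therefore
$$U_i\ge b-w_i,\qquad\text{where } w_i=C\sqrt\eta\,D+\min(W_i,D/10)\le D/2 .$$

Condition on $k_i$ and on the positions and data of the other top coins. This fixes $w_i$ and leaves the shadows null. By Lemmas 5.2 and 4.2 and inequality (7), the probability that $i$ does not pass or that $U_i\ge b-w_i$ is
$$\lesssim(1+2k_i)^C\,\eta\,\big(1+\sqrt\eta\,W_i/\tau\big).$$
Multiply by the bound on the gap, integrate over $k_i\le Y_{\{i\}}$, and sum over $i$. The result is
$$\lesssim\eta s\cdot\frac1n\sum_iE\Big[(1+Y_{\{i\}})^{C}\big(1+\sqrt\eta\,W_i/\tau\big)\Big]\lesssim\eta s,$$
by (10). Adding the contributions of Steps 3, 4 and 6 proves the proposition. ∎

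### 4.3 Proof of Theorem 1

Find the least certified $\eta$ among $\eta_0,\eta_0/2,\eta_0/4,\dots$, and run Two-Pass$(\eta)$. If none is certified, run Coarse$(1)$.

Suppose $R^*\le\eta_0s$. By Proposition 7, the chosen value satisfies $\eta\le2R^*/s$. Proposition 9 then gives regret $O(R^*)$. If instead $R^*>\eta_0s$, either algorithm has regret $O(s+R^*)=O(R^*)$.

The condition $D\le b$ forces $\eta\gtrsim1/b$ and $T\lesssim b$, so only $O(\log(2b))$ values need testing. For each, the indices of the $O(T^2)$ states are computable in polynomial time [VWB85]. A forward recursion gives the cost and loss of each cutoff rule, and hence $\mu$. Each $Z_\lambda$ is a sum of $n$ independent variables in $\{0,\dots,T\}$, and it changes only when $\lambda$ crosses an index value. So $\ell$ can be computed by polynomially many convolutions. ∎

## 5 Biased-Robin

We now prove Theorem 2, allowing constants to depend on $\beta$. Put $q=n^{-1/\beta}$. Here $1-x(k)=qk^{1/\beta}$, so $s\asymp q$ and $\tau\asymp1/q$. Write $q_j=1-\Theta_j$ and $H=\sum_j1/q_j$.

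### 5.1 The Optimal Regret

A strategy flips or picks at most $b+1$ distinct coins. Assign $n$ independent prior draws to the coins in the order in which they are first used. Suppose $b+1\le n/2$. With constant probability, the first $b+1$ draws have rank above $1$ and a later draw has rank below $1/2$. So $R^*\gtrsim s$.

For every $b$, Lemma 6 gives
$$R^*\gtrsim\min(s,s\tau/b)\asymp\min(q,1/b).\tag{11}$$

Now let $b\ge C_\beta b_n$, and take $\eta=4c_0\tau/b$. Choosing $C_\beta$ large makes $\eta$ as small as we wish and gives $D\le b/2$. We show that $\eta$ is certified.

In the crowded case, $\Delta^2\gtrsim qK^{1/\beta}$, so $Tq\lesssim L\eta^{1/(100\beta)}$. Flip each coin until it is finished or has shown $m=\lceil200\beta\rceil$ tails. The loss is at most $(Tq)^m\le\eta$. The cost is at most $m$ times the mean of $H$ for null coins. This is $O(b_n)$, and so at most $b/2$. Thus $\mu(b-D)\le\eta$, and (6) gives $\ell(b+T)\le2\eta$.

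Proposition 9 now gives $R^*\lesssim\eta(s+R^*)$. Since $\eta$ is small, $R^*\lesssim\eta s\asymp1/b$. With (11), this proves part 1.

### 5.2 The Lower Bound

Under Biased-Robin, the tail counts of any two coins differ by at most one. Fix the head probabilities, and let $e_j$ be the expected number of tails from coin $j$. Its expected number of flips is $e_j/q_j$. Hence $b\ge(e_i-1)H$ for every $i$, and coin $i$ receives at most $(1+b/H)/q_i$ flips in expectation.

Always $H\ge n$. For $\beta=1$, under $Q$, the variable $H$ has mean $\asymp n\ln n$ and variance $O(n^2)$. So Chebyshev's inequality gives $E_Q(1/H)\lesssim1/(n\ln n)$.

For every $\beta$, then, the nearly tied pair receives $O(\tau(1+b/b_n))$ flips in expectation. Lemma 6 implies
$$R_{BR}\gtrsim s\min(1,b_n/b).$$
With part 1, this gives $R_{BR}/R^*\gtrsim sb_n$ for $b\ge C_\beta b_n$, which is part 2.

### 5.3 The Upper Bound for Uniform Priors

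Let $\beta=1$. No posterior mean exceeds $(b+1)/(b+2)$, so $R^*\ge\frac1{b+2}-\frac1{n+1}$. Together with (11), this gives $R^*\gtrsim1/b$ for every $b$.

It remains to show that $R_{BR}\lesssim(\ln n)/b$. Picking the highest posterior mean is optimal given the data, so we may analyse any other rule for the final pick. A *cycle* is one visit to every coin.

*Small budgets.* Use only the first cycle, possibly cut short by the budget. Pick the coin with the longest observed run of heads, say of length $y^*$. Its posterior tail probability has mean at most $2/(y^*+2)$.

For $y\le n$, a fresh coin begins with $y$ heads with probability $1/(y+1)$. Deciding whether it does takes at most $y$ flips, and at most $1+\ln n$ in expectation. With an unlimited supply of coins, each stretch of $Cy\ln n$ flips would thus find such a run with conditional probability at least $1/2$. Therefore
$$P(y^*<y)\le2e^{-cb/(y\ln n)}+e^{-n/(y+1)}.$$
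Summing against $y^{-2}$ gives $R_{BR}\lesssim1/n+(\ln n)/b$. This suffices when $b=O(n\ln n)$.

*Large budgets.* Let $b\ge Cn\ln n$ with $C$ large. Let $F_j(m)$ be the number of flips coin $j$ needs to show $m$ tails.

If fewer than 8 cycles are completed, pick the most flipped coin. If it has $y$ flips, its posterior tail probability has mean at most $9/y$. If it has at most $y\le b$ flips, then $\sum_j\min(F_j(8),y)\ge b$. This sum has independent terms and mean at most $8n(1+\ln b)\le b/2$. So it reaches $b$ with probability at most $e^{-cb/y}$, and this case contributes $O(1/b)$.

Otherwise, let $m\ge8$ be the largest power of two not exceeding the number of completed cycles, and pick a coin maximizing $F_j(m)$. Then $\Sigma_m=\sum_jF_j(2m)$ exceeds $b$. For fixed $m$, let $g_m$ be the gap between the best coin and this maximizer. We claim that
$$E(g_m\Sigma_m^p)\lesssim\frac{(mn\ln n)^p}{mn}\qquad(p=0,2).\tag{12}$$

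Condition on the head probabilities. Let the best coin have tail probability $u$, and another coin have $v>u$. Apply the Chernoff bound with parameter $\frac12\ln\frac{1-u}{1-v}$. The second coin's $F(m)$ is at least that of the first with probability at most $(4uv/(u+v)^2)^m$.

The conditional fourth moment of $\Sigma_m$ is $O((mH)^4)$. By Cauchy–Schwarz, this pair contributes to the left side of (12) at most a constant times
$$(v-u)\big(4uv/(u+v)^2\big)^{m/2}(mH)^p .$$
Average $H^p$ over the other coins, on the event that their tail probabilities exceed $u$. This gives $O(e^{-nu})$ for $p=0$, and $O(e^{-nu}(u^{-2}+n^2\ln^2(e/u)))$ for $p=2$. Substituting $v=ue^{2w}$,
$$\int_u^\infty(v-u)\Big(\frac{4uv}{(u+v)^2}\Big)^{m/2}dv=2u^2\int_0^\infty\frac{(e^{2w}-1)e^{2w}}{\cosh^mw}\,dw\lesssim\frac{u^2}m .$$
Integrating over $u$ and summing over the $n(n-1)$ ordered pairs proves (12).

Summing over powers of two, the contribution of this case is at most
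$$\sum_mE\big[g_m\min(1,\Sigma_m^2/b^2)\big]\lesssim\sum_m\frac1{mn}\min\Big(1,\frac{(mn\ln n)^2}{b^2}\Big)\lesssim\frac{\ln n}b .$$
This proves part 3. ∎

## 6 Related work

The problem, the constant-ratio criterion and Biased-Robin come from [MLG04]. Guha and Munagala [GM07] and Goel, Khanna and Null [GKN09] approximate the expected reward within a constant factor, and allow different priors for different coins. See [Guh26] for a recent treatment, including the distinction between reward and regret. Our model is narrower, but our guarantee is relative to the optimal regret, however small that is.

The closest result on regret is that of Komiyama, Ariu, Kato and Qin [KAKQ21]. They find the optimal order $1/b$ as $b\to\infty$, for a fixed number of coins and a fixed smooth prior. They also identify near ties as its source. Our Lemma 6 is a finite-budget argument of the same kind. Theorem 1 holds uniformly, including at budgets where screening consumes almost every flip.

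Carpentier and Valko [CV15] obtain minimax rates for infinitely many arms, up to logarithmic factors. Analyses of Successive Rejects and Sequential Halving [ABM10, KKS13, ZSSJ23] need no prior. They match lower bounds up to constant or logarithmic factors in the budget. By Theorem 2.1, such factors do not translate into a constant ratio for regret. Chandrasekaran and Karp [CK14] give an exactly optimal rule for a different problem, with a two-point prior, unlimited coins and expected cost.

Several of our tools are borrowed. Lemma 5 adapts Weber's proof of the Gittins index theorem [Web92], used without discounting in [DTW03]. Projecting a strategy onto a single coin underlies the relaxation in [GM07]. The playoff is successive elimination [EMM06], with thresholds of the kind used in MOSS [AB09]. Elimination at checkpoints under a prior is also studied in [Sha26]. The new steps are the two-level certificate of Proposition 7, its transfer across ranks in Lemma 4, and the second pass that exploits (7).

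## 7 Future Work and Contributions

The constant in Theorem 1 is far too large to predict practical performance, and we report no experiments. It would be valuable to find a simple rule with a small ratio, or an approximation scheme. Our proof also relies on identical priors and costs, and does not extend to coins with different Beta priors.

**Contributions:** For unit costs and a common Beta prior with parameters at least one, we showed that the optimal regret can be approximated within an absolute constant, in polynomial time and within the same budget. We also showed that Biased-Robin does not achieve this, and that its worst ratio for uniform priors is $\Theta(\log n)$.
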